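# Function-arriving submodular ranking with reusable items: the optimal deterministic ratio is the k-bonacci constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In function-arriving maximum submodular ranking, demands arrive over time, each with a non-decreasing submodular utility and a budget of consecutive steps. At every step, one item is shown to all active demands. Zhang, Tatti and Gionis proved that the greedy algorithm is a 2-approximation when items can be reused, and that this is tight for greedy. We determine how much better any deterministic algorithm can do in their model.

If budgets are at most $k$, the optimal deterministic ratio is exactly the $k$-bonacci constant, the positive root of $R^k=R^{k-1}+\dots+R+1$. A reweighted greedy algorithm attains it. The lower bound uses coverage functions, allows unlimited computation, and extends to randomized algorithms facing an adaptive online adversary.

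We also study budgets that are not known exactly. If a demand may stay up to $b$ extra steps unobserved, we find the optimal deterministic ratio for every $k$ and $b$. If budgets are known only within a fixed factor $\rho>1$, the optimal ratio is $\Theta(\log k)$ even with randomization, and we determine it within an additive 1.

## 1 Introduction

A live stream plays one song at a time to an audience that keeps changing. Each listener stays for a few songs and values them with diminishing returns. Zhang, Tatti and Gionis [12] formalized this situation as *function-arriving maximum submodular ranking* (MSR-F). When items can be reused, they showed that picking the item of largest total marginal gain collects at least half of the optimum.

Their tightness result concerns this one algorithm, which ignores how soon each demand will leave. It leaves open what can be gained by using that information. In packet scheduling, a special case of MSR-F, deadlines bring the ratio down from 2 to the golden ratio, however long the windows are [10]. The same authors also name, as a limitation of their framework, that budgets may be unavailable in practice. It is thus natural to ask both what exact budgets are worth and what inexact budgets cost.

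We prove the following results. All of them assume that items can be reused and that announced budgets are at most $k$.

- **Exact budgets.** No deterministic algorithm has a ratio below the $k$-bonacci constant $\varphi_k=2-(1+o(1))2^{-k}$. The same holds for randomized algorithms if the input may react to the items played.
- **A matching algorithm.** The ratio $\varphi_k$ is attained by a greedy algorithm that gives extra weight to demands in their last step. Hence the factor 2 can be improved for every $k$, but already for $k=10$ no deterministic algorithm improves it by $0.001$.
- **Additive errors.** If a demand may stay up to $b$ steps beyond its announced budget, unobserved, the optimal deterministic ratio is the root $R(k,b)\ge1$ of
$$\frac bR+\frac1R+\frac1{R^2}+\dots+\frac1{R^k}=1. \tag{1}$$
- **Relative errors.** If true budgets may be up to $\rho>1$ times the announced ones, again unobserved, the optimal ratio is $\log_{\rho/(\rho-1)}k+O_\rho(1)$, with or without randomization.

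**Table 1:** The optimal deterministic ratio $R(k,b)$. The first row is the model of [12].

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|---|
| $b=0$ | 1 | 1.618 | 1.839 | 1.928 | 2 |
| $b=1$ | 2 | 2.414 | 2.547 | 2.592 | $(3+\sqrt5)/2$ |
| $b=2$ | 3 | 3.303 | 3.383 | 3.405 | $2+\sqrt2$ |

The obstacle to a lower bound is that every item is available at every step and every demand is fully revealed on arrival. The optimum needs items that serve two groups of demands at once, and the algorithm is free to play these items too. We build items that serve two groups only after the algorithm has exhausted one of them. A geometric mixture of budgets then makes waiting exactly as bad as serving immediately.

Section 2 reviews earlier work and Section 3 defines the problems. Section 4 treats exact budgets and additive errors together, and Section 5 treats relative errors. Section 6 concludes. One auxiliary proof appears in the appendix.

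## 2 Related work

**Submodular ranking.** The offline problem was introduced in [11] and its function-arriving version in [12]. Kleinberg et al. [9] analyze greedy for the broader class of ordered-submodular functions. These factor-2 analyses go back to Fisher et al. [4], and so do ours. The added ingredient is a comparison with several time-shifted copies of the optimum. Kapralov et al. [6] show that 2 is optimal for polynomial-time online submodular welfare unless NP = RP. In that problem, unlike MSR-F, the arriving input dictates which options exist at each step.

**Packet and broadcast scheduling.** If each demand asks for its own private item, MSR-F becomes packet scheduling with deadlines [5, 7]. Hajek [5] proved a deterministic lower bound of $\varphi_2$ that holds for windows of length two, so our deterministic lower bound is not new for $k=2$, $b=0$. Veselý et al. [10] attain $\varphi_2$ for all window lengths, and randomization gives $e/(e-1)$ [3]. Trading value against urgency, as our algorithm does, is a standard idea in this literature.

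If demands ask for single items that may coincide, we obtain broadcast scheduling with deadlines, where the ratio 2 is due to Kim and Chwa [8]. We claim no novelty for the limiting value 2. We know of no earlier ratio below 2 for submodular demands with any $k\ge2$, and of no earlier lower bound of $\varphi_k$ for any $k\ge3$.

**Unknown deadlines.** Bienkowski et al. [2] study collecting items whose departure is observed but not announced. They show that deterministic algorithms cannot beat 2, even with two items. Their adaptive adversaries take one item per step and later also collect what the algorithm took, provided it has not expired. Our lower bound borrows this accounting, in a setting where deadlines must be announced.

## 3 Problem definition

**Submodularity.** Let $V$ be a finite set of items. For $f:2^V\to\mathbb R_+$, write $f(v\mid S)=f(S\cup\{v\})-f(S)$. All our functions satisfy $f(\emptyset)=0$ and are non-decreasing and submodular, that is, $f(v\mid S)\ge f(v\mid S')\ge0$ for $S\subseteq S'$. Consequently, for all $S,O\subseteq V$,
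$$\sum_{v\in O}f(v\mid S)\ \ge\ f(O)-f(S). \tag{2}$$

A *single-hit* demand has a weight $w$ and a set of *accepted* items. Its value is $w$ on sets that contain an accepted item, and $0$ otherwise. It is a coverage function with one element.

**Sequences.** For a sequence $\sigma$, let $\sigma[s:e]=\{\sigma_s,\dots,\sigma_e\}$. Items may repeat. Unused positions, including those before step 1, hold a dummy item with zero marginal gain.

**Problem 3.1 (MSR-F with reuse [12]).** *Finitely many demands arrive online. A demand $f$ is revealed at the start of step $a(f)$, together with a budget $\ell(f)\in\{1,\dots,k\}$. Its last step is $d(f)=a(f)+\ell(f)-1$. The algorithm irrevocably picks $\sigma_t\in V$ at step $t$ and aims to maximize $\sum_f f(\sigma[a(f):d(f)])$.*

**Problem 3.2 (MSR-F with inexact budgets).** *The algorithm sees the same input, but each demand has a true integer budget $\ell^*(f)\ge\ell(f)$ that is never revealed. With $d^*(f)=a(f)+\ell^*(f)-1$, the objective of both the algorithm and the optimum is $\sum_f f(\sigma[a(f):d^*(f)])$.*

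We call $[a(f),d(f)]$ the *announced window* and $[a(f),d^*(f)]$ the *true window*. An instance has *additive error* $b$ if $\ell^*(f)\le\ell(f)+b$ for all $f$. It has *relative error* $\rho$ if $\ell^*(f)\le\rho\,\ell(f)$ for all $f$. Problem 3.1 is the case $b=0$. The algorithm knows $k$ and the error bound.

**Ratios and adversaries.** Let ALG be the algorithm's value and OPT the offline optimum. An algorithm has ratio $c$ if $c\cdot\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}$ on every fixed instance. An *adaptive online adversary* [1] may base the input on the algorithm's past items, but must build its own sequence online. Against such an adversary, OPT is replaced by the expected value $\mathbb E[\mathrm{ADV}]$ of that sequence.

## 4 MSR-F with exact budgets or additive errors

Fix integers $k\ge1$ and $b\ge0$. The left side of (1) is at least 1 at $R=1$ and decreases strictly to $0$, so the root is unique. Throughout this section, $R=R(k,b)$ and $r=1/R$. We begin with the lower bound.

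**Theorem 4.1.** *For MSR-F with reuse, announced budgets at most $k$, and additive error $b$, no deterministic algorithm has a ratio below $R(k,b)$, even on single-hit demands. The same holds for randomized algorithms against an adaptive online adversary.*

Algorithm 1 matches this bound. It uses as many function evaluations as the greedy algorithm of [12], which is obtained by setting all weights to 1.

> **Algorithm 1:** Reweighted greedy for MSR-F
>
> For $t=1,2,\dots$:
> 1. Let $A_t=\{f: a(f)\le t\le d(f)\}$.
> 2. For $f\in A_t$, let $w_f(t)=R$ if $t=d(f)$, and $w_f(t)=R-1$ otherwise.
> 3. Choose $\sigma_t\in V$ maximizing $G_t(v)=\sum_{f\in A_t}w_f(t)\,f(v\mid\sigma[a(f):t-1])$.

**Theorem 4.2.** *For MSR-F with reuse, announced budgets at most $k$, and additive error $b$, Algorithm 1 has ratio $R(k,b)$ for arbitrary non-decreasing submodular demands.*

Setting $b=0$ settles the deterministic ratio in the original model.

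**Corollary 4.3.** *The optimal deterministic ratio for Problem 3.1 is $\varphi_k$, the positive root of $R^k=R^{k-1}+\dots+1$.*

Multiplying (1) by $R-1$ with $b=0$ gives $\varphi_k=2-\varphi_k^{-k}$. For general $b$, the root increases to $(b+2+\sqrt{b^2+4})/2$ as $k\to\infty$.

Adaptivity cannot be dropped from the randomized part of Theorem 4.1. The next proposition shows this, since $2k/(k+1)<\varphi_k$ for $k\ge2$.

**Proposition 4.4.** *For every finite family of instances of Problem 3.1 with single-hit demands, some randomized algorithm, depending on the family, has ratio $2k/(k+1)$ on each of them.*

We now prove the two theorems. The proposition is proved in Appendix A.

### 4.1 Proof of Theorem 4.1

Let $T$ and $M$ be large integers, and let $L=k+2b$.

**Bundles.** Call the steps $b+1,\dots,b+T$ *centers*. Each center $t$ has $M$ *bundles* of single-hit demands. Each of these bundles consists of:

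- $k$ *main* demands. For $\ell=1,\dots,k$, one arrives at step $t$ with announced budget $\ell$ and weight $r^{k+1-\ell}$.
- $b$ *early* demands. For $u=1,\dots,b$, one arrives at step $t-u$ with announced budget 1 and weight $r$.

By (1), every bundle has total weight 1.

**Items.** Let $X$ be a set of labels, one per bundle. The item set, fixed in advance, is
$$V=X\times(X\cup\{\bot\}).$$
Each center $t$ will receive a *key* $y_t\in X\cup\{\bot\}$. All demands of a bundle $x$ with center $t$ accept exactly the items
$$\{(x,y_t)\}\ \cup\ \{(z,x):z\in X\}. \tag{3}$$
Thus an item always serves the bundle in its second coordinate. It serves a different bundle in its first coordinate only if the second coordinate is the correct key.

**Keys.** The algorithm *scores* a demand at step $\tau$ if $\tau$ is the first step of its announced window at which an accepted item is played. Set $y_{b+1}=\bot$. For $1\le\tau\le T-1$, let $y_{\tau+b+1}$ be a bundle in which a main demand is scored at step $\tau$, or $\bot$ if there is none.

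The key $y_t$ is thus determined after step $t-b-1$, before any demand with center $t$ arrives. So every demand is fully specified on arrival.

Let $g_\tau$ be the total weight scored at step $\tau$. Let $h_\tau$ be the part of it that comes from demands with $d(f)>\tau$.

**Lemma 4.5.** *The demands scored at any step $\tau$ belong to a single bundle, and $R\,g_\tau\le1+h_\tau$.*

*Proof.* Suppose that $\sigma_\tau=(x,y)$ scores in two distinct bundles. By (3), these are $x$ and $y$, and $y=y_t$ for the center $t$ of $x$. Some demand of $x$ has arrived, so $\tau\ge t-b$.

By the definition of $y_t$, a main demand of $y$ was scored at step $\tau'=t-b-1<\tau$. All demands of $y$ had therefore arrived by step $\tau'$, and all of them accept $\sigma_{\tau'}$. Any of their announced windows that contains $\tau$ also contains $\tau'$. Hence none of them is scored at $\tau$, a contradiction.

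The inequality is trivial if nothing is scored. Otherwise, let $t$ be the center of the bundle concerned. If $\tau<t$, exactly one early demand is scored, so $g_\tau=r$ and $h_\tau=0$.

If $\tau=t+s$ with $0\le s\le k-1$, the announced windows that contain $\tau$ are those of the main demands with $\ell\ge s+1$. These demands share their arrival step and accepted items, so they are all scored together. Therefore
$$g_\tau=\sum_{j=1}^{k-s}r^j,\qquad h_\tau=\sum_{j=1}^{k-s-1}r^j.$$
In both cases $R\,g_\tau=1+h_\tau$. ∎

**True budgets.** For each center $t$, the adversary selects one of its bundles, $z_t$, in a way described below. A demand stays $b$ extra steps if it is scored or belongs to a selected bundle. Every other demand leaves as announced. The selection is invisible to the algorithm and does not affect its run.

Call $z_t$ *spoiled* if it is a coordinate of an item that the algorithm plays during the $L$ steps $t-b,\dots,t+k+b-1$. These steps contain all true windows of the bundle. Let $B$ be the number of spoiled selected bundles.

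If the algorithm satisfies a demand without scoring it, that demand belongs to a spoiled selected bundle. Hence
$$\mathrm{ALG}\le\sum_\tau g_\tau+B. \tag{4}$$

**The adversary's sequence.** At each center $t$, the adversary plays $(z_t,y_t)$. This satisfies two sets of demands.

First, it satisfies every demand of $z_t$, because all their true windows contain $t$. These demands have total weight $T$ over all centers.

Second, for $1\le\tau\le T-1$, it satisfies every demand counted in $h_\tau$. Such a demand is a main demand, so by Lemma 4.5 it belongs to $y_{\tau+b+1}$. It is scored and has $d(f)\ge\tau+1$, so its true window contains step $\tau+b+1$.

A demand in both sets belongs to a spoiled selected bundle. Thus
$$\mathrm{ADV}\ge T\qquad\text{and}\qquad\mathrm{ADV}\ge T+\sum_{\tau=1}^{T-1}h_\tau-B. \tag{5}$$

**Comparison.** Nothing is scored after step $T+b+k-1$. For the $k+b$ steps from $T$ onward, Lemma 4.5 gives $R\,g_\tau\le2$. Combining the lemma with (4) and (5), we get
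$$R\cdot\mathrm{ALG}\le\sum_{\tau=1}^{T-1}(1+h_\tau)+2(k+b)+RB\le\mathrm{ADV}+2L+(R+1)B. \tag{6}$$

At each center, at most $2L$ choices of $z_t$ are spoiled.

For a deterministic algorithm, take $M=2L+1$, simulate the run, and select unspoiled bundles. This produces a fixed instance with $B=0$. Since $\mathrm{OPT}\ge\mathrm{ADV}\ge T$, inequality (6) gives
$$R\cdot\mathrm{ALG}\le(1+2L/T)\,\mathrm{OPT}.$$

For a randomized algorithm, select each $z_t$ uniformly at random in advance. The adversary then acts online, and $\mathbb E[B]\le2LT/M$. Hence
$$R\cdot\mathbb E[\mathrm{ALG}]\le\Big(1+\frac{2L}T+\frac{2L(R+1)}M\Big)\,\mathbb E[\mathrm{ADV}].$$
Letting $T$ grow, and in the randomized case also $M$, completes the proof. ∎

**Remark 4.6.** The adversary never repeats a non-dummy item. The lower bound therefore holds even if only the algorithm is allowed to reuse items.

### 4.2 Proof of Theorem 4.2

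Let $\sigma^*$ be an optimal sequence. Define weights on time shifts by
$$\mu_s=\begin{cases}r^{s+1}&\text{if }0\le s\le k-1,\\ r&\text{if }-b\le s\le-1,\\ 0&\text{otherwise.}\end{cases}$$
They sum to 1 by (1). Since $\sigma_t$ maximizes $G_t$ over all items,
$$\sum_tG_t(\sigma_t)\ \ge\ \sum_t\sum_s\mu_s\,G_t(\sigma^*_{t-s}). \tag{7}$$

We examine the contribution of one demand $f$ to each side. Write $a,d,d^*$ for $a(f),d(f),d^*(f)$, and set
$$S_f=\sigma[a:d],\qquad P_f=\sigma[a:d-1],\qquad O_f=\sigma^*[a:d^*].$$

On the left side of (7), the marginal gains telescope, and $f$ contributes
$$(R-1)f(P_f)+R\big(f(S_f)-f(P_f)\big)=R\,f(S_f)-f(P_f). \tag{8}$$

On the right side, every marginal gain of $f$ is non-negative and is taken with respect to a subset of $P_f$. By submodularity, $f$ contributes at least
$$\sum_{j=a}^{d^*}c_j\,f(\sigma^*_j\mid P_f),\qquad\text{where } c_j=\sum_{t=a}^dw_f(t)\,\mu_{t-j}.$$

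We claim that every $c_j$ is at least 1. If $j\le d$, let $i=d-j\le k-1$. The steps $t=j,\dots,d$ give
$$c_j\ge(R-1)\sum_{s=0}^{i-1}r^{s+1}+R\,r^{i+1}=(1-r^i)+r^i=1.$$
If $d<j\le d^*$, then $-b\le d-j\le-1$, and the step $t=d$ gives $c_j\ge Rr=1$.

By (2), the contribution of $f$ to the right side is therefore at least $f(O_f)-f(P_f)$. Substituting this and (8) into (7), the terms $f(P_f)$ cancel, and
$$R\cdot\mathrm{ALG}\ \ge\ R\sum_ff(S_f)\ \ge\ \sum_ff(O_f)=\mathrm{OPT}.\qquad∎$$

## 5 MSR-F with relative errors

For a fixed additive error, the ratio stays bounded as $k$ grows. We now show that this fails for every fixed relative error, however small.

Fix $\rho>1$ and let $\gamma=\rho/(\rho-1)$, so that $1/\rho+1/\gamma=1$. Define
$$m_1=1,\qquad m_{i+1}=\lceil\gamma m_i\rceil,\qquad N=\max\{i:m_i\le\rho k\}.$$
By induction, $\gamma^{i-1}\le m_i\le(\gamma^i-1)/(\gamma-1)<\rho\gamma^{i-1}$. Hence
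$$\log_\gamma k<N\le1+\log_\gamma(\rho k).$$
For example, $\rho=2$ gives $N=\lfloor\log_2k\rfloor+2$.

**Theorem 5.1.** *Consider MSR-F with reuse, announced budgets at most $k$, and relative error $\rho$.*

1. *No randomized algorithm has a ratio below $N$. This holds on fixed instances with modular demands, even if all demands and announced windows are known in advance.*
2. *The greedy algorithm of [12], run on the announced windows, has ratio $N+1$.*

*Proof of part 1.* Take $T$ centers $t=m_N,\dots,m_N+T-1$, and create $M$ items for each center. An item with center $t$ has $N$ demands of weight 1 that accept only this item. The $i$-th of them arrives at step $t-m_i+1$ with announced budget $\ell_i=\lceil m_i/\rho\rceil\le k$.

Since $m_i-\ell_i=\lfloor m_i/\gamma\rfloor$, its announced window is
$$\big[\,t-m_i+1,\ t-\lfloor m_i/\gamma\rfloor\,\big].$$
These $N$ windows are disjoint, because $\lfloor m_{i+1}/\gamma\rfloor\ge m_i$.

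For each center, make one of its items *special*, uniformly at random. The $i$-th demand of a special item has true budget $m_i$, which lies between $\ell_i$ and $\rho\ell_i$. All other demands leave as announced. Playing each special item at its center satisfies all $N$ of its demands, so $\mathrm{OPT}\ge NT$.

In one step, the algorithm gains at most 1 from a non-special item and at most $N$ from a special one. Its input is independent of which items are special, so each item it plays is special with probability at most $1/M$. Therefore
$$\mathbb E[\mathrm{ALG}]\le(T+m_N)(1+N/M).$$
Some fixed choice of special items satisfies the same bound. Letting $T$ and $M$ grow proves the claim. ∎

*Proof of part 2.* Let $S_f=\sigma[a(f):d(f)]$ and $W=\sum_ff(S_f)\le\mathrm{ALG}$. The greedy gains sum to $W$. At each step $t$, compare the greedy item with $\sigma^*_{t+m_i-1}$ for each $i\le N$. By submodularity,
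$$NW\ \ge\ \sum_f\ \sum_{t=a(f)}^{d(f)}\ \sum_{i=1}^Nf(\sigma^*_{t+m_i-1}\mid S_f). \tag{9}$$

Fix $f$ and a step $j$ in its true window, and let $m=j-a(f)+1\le\rho\,\ell(f)$. Let $i$ be the largest index with $m_i\le m$. Then $i\le N$. Since $m$ is an integer below $\lceil\gamma m_i\rceil$, we also have $m<\gamma m_i$. It follows that
$$0\le m-m_i<m/\rho\le\ell(f).$$
So $t=a(f)+m-m_i$ lies in the announced window, and $t+m_i-1=j$.

Thus (9) contains the term $f(\sigma^*_j\mid S_f)$ for every step $j$ of the true window of $f$. By (2), $NW\ge\mathrm{OPT}-W$. ∎

## 6 Conclusions

For function-arriving MSR with reusable items and budgets at most $k$, deterministic algorithms can improve the factor 2 to the $k$-bonacci constant and no further. The optimal algorithm needs only to know $k$ and which demands are in their last step. Unobserved extra steps are costly: a single one raises the limiting ratio from 2 to $(3+\sqrt5)/2$, and any fixed relative error makes the ratio logarithmic in $k$.

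Our results have three limitations. They do not determine the optimal randomized ratio on fixed instances with exact budgets. The construction in Theorem 4.1 uses non-modular demands with unequal budgets, so better deterministic ratios may exist for modular demands with $k\ge3$, or for equal budgets. Finally, Theorem 5.1 leaves an additive gap of 1.

## A Appendix: Proof of Proposition 4.4

Let $\theta_j=(j+1)/(2j)$. Only finitely many deterministic algorithms behave differently on the family. By the minimax theorem, it suffices to achieve $\mathbb E[\mathrm{ALG}]\ge\theta_k\,\mathbb E[\mathrm{OPT}]$ for each known distribution on the family.

We use the standard device of sampling from the conditional law of the optimum. Fix an optimal sequence $\sigma^*$ for each instance, and let $H_t$ be the input revealed through step $t$. At step $t$, use fresh randomness to draw $\sigma_t$ from the law of $\sigma^*_t$ given $H_t$.

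Condition on the input up to the arrival of a demand $f$, and let $d=d(f)$. For $t$ in its window, define three probabilities, each conditional on $H_t$:

- $q_t$, that $f$ accepts $\sigma^*_t$;
- $p_t$, that $f$ accepts some item of $\sigma^*[t:d]$;
- $\pi_t$, that $f$ accepts some item of $\sigma[t:d]$.

Given $H_t$, the draw $\sigma_t$ is independent of the instance and of later draws. So for $t<d$,
$$\pi_t=q_t+(1-q_t)\,\mathbb E[\pi_{t+1}\mid H_t].$$
A union bound gives $\mathbb E[p_{t+1}\mid H_t]\ge p_t-q_t$.

We prove $\pi_t\ge\theta_j\,p_t$ by induction on $j=d-t+1$. For $j=1$, we have $\pi_d=p_d$. For $j\ge2$, it suffices to show that
$$q+(1-q)\,\theta_{j-1}\,(p-q)\ \ge\ \theta_j\,p\qquad\text{for }0\le q\le p\le1.$$
Both sides are affine in $p$, and the case $p=q$ is clear. For $p=1$, completing the square gives
$$q+\theta_{j-1}(1-q)^2\ \ge\ 1-\frac1{4\theta_{j-1}}=\theta_j.$$

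Finally, take $t=a(f)$, use $\theta_{\ell(f)}\ge\theta_k$, multiply by the weight of $f$, and sum over all demands in expectation. ∎
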